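# One Factor or Many? Complexity and the Exact Limit to Learning in a One-Factor Economy

Claude

*Autonomous unpublished manuscript*

## Abstract

Didisheim, Ke, Kelly and Malamud (2024) find that stochastic discount factors (SDFs) improve as managed portfolios are added, and they read this as evidence against the APT. We study an exact APT economy with one pervasive factor, $N$ stocks and $T$ dates. Betas are linear in many i.i.d. Gaussian characteristics with unknown Gaussian coefficients, and the factor is bounded and satisfies a regularity condition. For suitable factor distributions, this economy displays a virtue of complexity and a failure of principal component SDFs. With all $P$ characteristics observed, learning stops at $P\asymp N^2T$, far beyond the point $P\asymp NT$ at which betas cease to be estimable. At this critical scale, with $\log T=o(N)$, we find the exact limiting Sharpe ratio and pricing error of the best estimator that uses the entire panel. Given the factor distribution and the idiosyncratic variance, an explicit iteration on managed portfolio returns attains the limit. Tuned ridge falls strictly short, by a factor that is unbounded across economies.

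## 1 Introduction

The APT of Ross (1976) explains expected returns by exposures to a few pervasive factors. Didisheim et al. (2024, DKKM henceforth) set against it a theory with very many factors, the AIPT. Their evidence is that out-of-sample Sharpe ratios rise with the number $P$ of characteristic-managed portfolios, and that a few principal components cannot match this performance. Their theory describes the ridge SDF and its "limits to learning" through the complexity ratio $c=P/T$.

We ask how far these results can be improved. Does a virtue of complexity imply that there are many factors? And how much better than ridge can any estimator do?

Both answers depend on the number of stocks $N$. It is absent from DKKM's formulas because their normalization keeps total systematic variance bounded as $N$ grows, which excludes pervasive factors. We remove that normalization and give the economy a single factor.

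### 1.1 Large Factor Models in a One-Factor Economy

Our economy has no alphas and a bounded maximal Sharpe ratio. Its signals are Gaussian and independent across stocks and dates. The second moment matrix of its managed portfolios is a multiple of the identity plus a rank-one term, so its limiting spectrum is flat, as in DKKM's AIPT calibration.

Under a mild condition on the factor's premium, the limiting squared Sharpe ratio of the ridgeless SDF rises from zero at $c=1$ toward its maximal value as $c$ grows. If the factor has a continuous distribution, then in our high complexity limit every SDF built from $o(T)$ leading principal components has a Sharpe ratio of zero. These two patterns therefore cannot by themselves reject the APT.

### 1.2 Theoretical Findings

Suppose that betas depend on $P^*$ characteristics and that the researcher uses $P$ of them. Learning is governed by

$$\gamma_T=\frac{N^2TP}{(P^*)^2},$$

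which equals $N^2T/P$ under correct specification. If $\gamma_T\to0$, every estimator's Sharpe ratio vanishes. If $\gamma_T\to\infty$ in a large panel with $P\ge T$, the maximal Sharpe ratio is attainable, even when betas cannot be estimated at all.

Our main result treats the critical case $\gamma_T\to\gamma\in(0,\infty)$, with $c\to\infty$ and $\log T=o(N)$. A scalar equation gives the smallest pricing error of any estimator, averaged over the unknown coefficients. The bound allows arbitrary use of the stock-level panel, including deep networks and weights that share information across stocks. An estimator that uses managed portfolio returns, together with the factor distribution and the idiosyncratic variance, attains it. Ridge does not, whatever the penalty.

### 1.3 Literature Review

Limits to learning are studied by Martin and Nagel (2022), Da et al. (2022), Kelly et al. (2024) and DKKM. Chen et al. (2025) bound the performance of forecasts that are linear in past returns, and of all forecasts in Gaussian settings where ridge is Bayes optimal. In our economy the factor realizations are latent and ridge is suboptimal.

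DKKM's Appendix B observes that a small factor model with nonlinear betas leads to their return equation. In a preliminary simulation study of a simple equilibrium economy, Back and Ober (2025) find that DKKM's method improves with the number of factors. We prove such an effect in a one-factor model and determine the most that any method can achieve there.

The closest mathematical work is Montanari and Wu (2022), who study a low-rank matrix in additive Gaussian noise with a diverging aspect ratio. They relate the short singular vector to a spiked Wigner model through the Gram matrix, and they show that the long singular vector cannot be estimated. We borrow that reduction as an idea. Our problem needs two further results. The data are a full regression panel, whose posterior we must reduce to the Wigner one. Moreover, the Sharpe ratio depends on the *vanishing* correlation with the long vector, so we need its exact rate and constant.

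We also use the approximate message passing of Bolthausen (2014) and Bayati and Montanari (2011), and the integration argument of Deshpande et al. (2017). Lelarge and Miolane (2019) solve the Wigner model for general priors. That about $\sqrt P$ observations suffice to compare two regression vectors goes back to Kong and Valiant (2018), and Kong et al. (2020) use this for batched regression.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Returns and Signals

Signals dated $t$ are known before the return $R_t\in\mathbb R^N$ is realized.

**Assumption 1.** *For $t=1,\dots,T+1$,*

$$R_t=\beta_tG_t+\sigma\varepsilon_t,\qquad \beta_t=S_t^*b^*,\tag{1}$$

*where $\sigma>0$ and $b^*\sim N(0,I/P^*)$. The entries of $S_t^*\in\mathbb R^{N\times P^*}$ and $\varepsilon_t$ are standard normal, the $G_t$ are copies of a scalar $G$, and all these variables are independent. The factor satisfies $0<|G|\le g_{\max}$ and $m=E[G]\ne0$, and*

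$$E[\operatorname{sign}G\mid |G|]=\tanh h(|G|)$$

*for a Lipschitz function $h$. Neither $\sigma$ nor the law of $G$ depends on the dimensions.*

Examples are a normal variable with nonzero mean conditioned on $[-g_{\max},g_{\max}]$, and a biased coin with values $\pm1$. We write

$$v=\operatorname{Var}[G],\qquad m_2=E[G^2],\qquad V=\sigma^2+G^2,\qquad \bar V=E[V].$$

Expected returns equal $m\beta_t$ exactly, and the factor is pervasive because $\|\beta_t\|^2\approx N$. In DKKM's notation, $\tilde F_t=b^*G_t$, $\Psi=I$ and $\Sigma=I_N$. The only departure from their Assumptions 1 and 2 is that $\operatorname{tr}\Sigma=N$ is unbounded.

As in their Assumption 3, the researcher observes only the first $P$ columns of $S^*_t$, denoted $S_t$. The factor is not observed. Set

$$q=\frac P{P^*},\qquad c=\frac PT,\qquad \ell=qN,\qquad \kappa=\frac{NT}{P^*}=\frac\ell c,\qquad \gamma_T=\frac{\ell^2}c=\kappa^2c .$$

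In a given economy, $\gamma_T$ is proportional to complexity.

**Assumption 2.** *$N,T\to\infty$, $\log T=o(N)$, $c\to\infty$ and $\gamma_T\to\gamma\in(0,\infty)$.*

Complexity may diverge arbitrarily slowly, or as fast as $N^2$. The assumption implies $\ell\to\infty$ and $\kappa\to0$.

### 2.2 Estimators

A *portfolio* is any measurable function $w\in\mathbb R^N$ of $(S_t,R_t)_{t\le T}$ and $S_{T+1}$ such that $E[(w'R_{T+1})^2]<\infty$. Its SDF is $M=1-w'R_{T+1}$.

The managed portfolios are $F_t=N^{-1/2}S_t'R_t$. A coefficient estimate $\hat\lambda\in\mathbb R^P$ is normalized to unit length, with an arbitrary unit vector replacing zero. It defines the portfolio with return $\hat\lambda'F_{T+1}$. DKKM's ridge estimator is

$$\hat\lambda(z)\propto\Big(zI+\frac1T\sum_{t\le T}F_tF_t'\Big)^{-1}\frac1T\sum_{t\le T}F_t,$$

where $z=0$ and $z=\infty$ are understood as limits.

### 2.3 Performance Metrics

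Moments are unconditional, so they average over $b^*$ and the training sample. The SDF $M^*=1-(m/m_2)G_{T+1}$ prices every asset. Define

$$SR^2(w)=\frac{E[w'R_{T+1}]^2}{\operatorname{Var}[w'R_{T+1}]},\qquad \mathcal D(w)=E[(M-M^*)^2].$$

Since $E[G_{T+1}w'R_{T+1}]=(m_2/m)E[w'R_{T+1}]$, the pricing error is

$$\mathcal D(w)=\frac{m^2}{m_2}-U(w),\qquad U(w)=E[2w'R_{T+1}-(w'R_{T+1})^2].\tag{2}$$

Also, $\max_{s\in\mathbb R}U(sw)=SR^2(w)/(1+SR^2(w))$. Thus $SR^2\le m^2/v$, and a higher $SR^2$ means a lower pricing error once the portfolio is optimally scaled. Our limits are expressed through

$$\Phi(a)=\frac{m^2a}{va+\bar V},$$

which increases from $0$ to $m^2/v$.

## 3 The Limit to Learning

### 3.1 Where Learning Stops

**Proposition 1.**

*i. Allow $K$ factors in (1): let $b^*\in\mathbb R^{P^*\times K}$ have i.i.d. $N(0,1/P^*)$ entries, and let $G\in\mathbb R^K$ have mean $m$ and finite second moments. For all $N,T,P,K$ and every portfolio,*

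$$SR^2(w)\le\gamma_T\,E[(m'G)^2]/\sigma^4 .$$

*ii. Under Assumption 1, no forecast of $\beta_{T+1}$ from the researcher's data explains more than a fraction $q\kappa m_2/\sigma^2$ of its variance.*

*iii. Under Assumption 1, if $N,T\to\infty$, $c\ge1$ and $\gamma_T\to\infty$, then $w=S_{T+1}\sum_{t\le T}F_t$ satisfies $SR^2(w)\to m^2/v$.*

DKKM's normalization $\Sigma=I/N$ amounts to dividing $G$ by $\sqrt N$, which cancels the $N^2$ in part i. With a pervasive factor it does not cancel. When $P=P^*$ and $NT\ll P\ll N^2T$, betas are unlearnable but the SDF is learned perfectly. The reason is diversification. Factor risk dominates a portfolio's idiosyncratic risk once the correlation between its weights and the betas is large relative to $N^{-1/2}$.

### 3.2 A Message-Passing SDF

Cross-sectional dispersion reveals $|G_t|$. What remains to be learned about date $t$ is the sign of the factor. Define

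$$u(g)=\frac g{\sqrt{\sigma^2+g^2}},\qquad \rho=E[u(G)^2],\qquad \varphi(x,g)=u(g)\tanh\big(u(g)x+h(g)\big).$$

Let $\mathsf Z$ be standard normal and independent of $G$. By Bayes' rule, $\varphi(x,g)$ is the mean of $u(G)$ given $|G|=g$ and $a\,u(G)+\sqrt a\,\mathsf Z=x$. Put

$$f(a)=E\big[\varphi(a\,u(G)+\sqrt a\,\mathsf Z,\,|G|)^2\big].$$

By Lemma 1 below, the equation

$$a^*=\gamma f(a^*)\tag{3}$$

has a unique solution, and the sequence $a_0=0$, $a_{j+1}=\gamma f(a_j)$ increases strictly to it.

Let $\hat g_t=\min\{g_{\max},(\|F_t\|^2/P-\sigma^2)_+^{1/2}\}$. Let $\hat A$ be the $T\times T$ matrix with zero diagonal and off-diagonal entries $\sqrt c\,F_t'F_s/(\|F_t\|\|F_s\|)$. Starting from $x^0=\hat u^{-1}=0$, iterate

$$\hat u^j_t=\varphi(x^j_t,\hat g_t),\qquad x^{j+1}=\sqrt\gamma\,\hat A\hat u^j-\gamma\big(\rho-f(a_j)\big)\hat u^{j-1}.\tag{4}$$

The estimator after $j$ steps is $\hat\lambda^j\propto\sum_t\hat u^j_tF_t/\|F_t\|$.

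### 3.3 The Behavior of the Best Estimator

**Theorem 2.** *Under Assumptions 1 and 2:*

*i. With the supremum and infimum taken over all portfolios,*

$$\sup_wSR^2(w)\to\Phi(a^*),\qquad \inf_w\mathcal D(w)\to\frac{m^2}{m_2}\cdot\frac{\bar V}{m_2a^*+\bar V}.$$

*ii. For each fixed $j\ge0$, $SR^2(\hat\lambda^j)\to\Phi(a_{j+1})$. These values increase to $\Phi(a^*)$.*

Because $a^*$ increases strictly with $\gamma$, the best estimator has a virtue of complexity although there is only one factor. The theorem also complements DKKM's Proposition 2, which says that managed portfolios span the SDF in their setting. In ours, they also contain, asymptotically, everything in the panel that is useful for estimating it.

### 3.4 Ridge and Principal Components

**Theorem 3.** *Under Assumptions 1 and 2:*

*i. If $z/c\to\zeta\in[0,\infty)$, then*

$$SR^2(\hat\lambda(z))\to\Phi\Big(\gamma\,\frac{E[G/(\zeta+V)]^2}{E[V/(\zeta+V)^2]}\Big).$$

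*ii. For any penalty $z\in[0,\infty]$, even one chosen from the training data,*

$$\limsup SR^2(\hat\lambda(z))\le\Phi(\gamma f(0))<\Phi(a^*).$$

*iii. Suppose that $|G|$ has no atoms and $K=o(T)$. If $\hat\lambda$ lies in the span of the top $K$ eigenvectors of the sample second moment or covariance matrix of the $F_t$, then $SR^2(\hat\lambda)\to0$.*

In this limit, ridge weights each date only by its cross-sectional dispersion. It can at best match step zero of (4), and step one already beats it. Principal components fail because the leading ones pick out the most volatile dates, which are a vanishing share of the sample.

The virtue of complexity also appears at fixed $c$, the regime of DKKM's theory.

**Proposition 4.** *Under Assumption 1, let $N,T\to\infty$ with $\log T=o(N)$. Let $c$ and $\kappa$ converge to finite limits $c>1$ and $\kappa>0$. With $\chi=\kappa E[G/V]/(1+\kappa\rho)$,*

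$$SR^2(\hat\lambda(0))\to\Phi\Big(\frac{(c-1)\chi^2}{E[1/V]-\chi E[G/V]}\Big).$$

If $E[G/V]\ne0$, as when $h>0$, this curve rises strictly from $0$ at $c=1$ to $m^2/v$ at $c=\infty$.

### 3.5 Two Illustrations

The share of the maximal squared Sharpe ratio earned at $a$ is $va/(va+\bar V)$. Lemma 1 gives $a^*\ge\gamma\rho-1/\rho$.

First let $G=\pm1$ with $m=0.1$, $\sigma=1$ and $\gamma=40$. With monthly data, the factor's annual Sharpe ratio is about $0.35$. Here $\gamma f(0)=0.2$ and $a^*\ge18$. Tuned ridge earns a share of at most 9.1%, while message passing earns at least 89%.

Next let $G$ have density proportional to $e^{\vartheta g}$ on $[-1,1]$, with $\sigma=1$ and $\gamma=1/\vartheta$. Then $h(g)=\vartheta g$, so $\gamma f(0)\le\vartheta$. As $\vartheta\downarrow0$, the constants $v,\bar V,\rho$ have positive limits and $a^*\to\infty$. The ridge share tends to zero and the optimal share tends to one. The relative gap is therefore unbounded, and it opens as the factor's per-period Sharpe ratio becomes small.

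## 4 Conclusion

A virtue of complexity and a failure of principal components can both occur in an exact one-factor APT economy. In that economy the limit to learning lies at $P\asymp N^2T$ under correct specification, and equation (3) describes it exactly.

Our results rely on isotropic Gaussian signals that are independent over time, and the exact formula is for one factor. They do not contradict DKKM's Theorem 3, nor do they show that actual returns have one factor. They show that these two performance patterns do not count factors.

# Appendix

## A Road Map

- Section B collects cited results and analyzes equation (3).
- Section C proves Proposition 1 and computes portfolio moments.
- Section D reduces managed portfolios to a spiked Wigner matrix.
- Section E analyzes message passing and proves Theorem 2, ii.
- Section F analyzes the full panel and proves Theorem 2, i.
- Section G proves Theorem 3 and Proposition 4.

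Matrix norms and matrix $o_p$ terms refer to the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ depend only on $\sigma$ and the law of $G$. Limits of random variables are in probability.

Let $b=q^{-1/2}(b_1^*,\dots,b_P^*)'\sim N(0,I/P)$ and $e=b/\|b\|$. Let $q_0$ be the squared norm of the remaining coordinates of $b^*$. Put

$$V_t=\sigma^2+G_t^2,\quad V_t^*=\sigma^2+\|b^*\|^2G_t^2,\quad \hat V_t=\|R_t\|^2/N,\quad u=(u(G_t))_{t\le T}.$$

We write $\mathbf G=(G_t)_{t\le T}$ and $|\mathbf G|=(|G_t|)_{t\le T}$. Since $N\hat V_t/V_t^*$ is chi-squared with $N$ degrees of freedom, standard tail bounds give

$$\|b\|\to1,\qquad q+q_0\to1,\qquad \max_{t\le T}\big(|\hat V_t-V_t|+|V_t^*-V_t|\big)\to0\tag{5}$$

whenever $N,P\to\infty$ and $\log T=o(N)$.

## B Auxiliary Results

A GOE matrix is a symmetric $T\times T$ matrix $W$ with density proportional to $\exp(-T\|W\|_F^2/4)$. We use four known facts.

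**(F1)** If $X\in\mathbb R^{n\times p}$ has i.i.d. standard normal entries and $B\succeq0$ is independent of $X$, then with probability at least $1-2e^{-n}$,

$$\|XBX'-\operatorname{tr}(B)I\|\le8\sqrt n\,\|B\|_F+16n\|B\|.$$

This follows from Lemma 1 of Laurent and Massart (2000) and a union bound over a $1/4$-net of the sphere with at most $9^n$ points.

**(F2)** Let $Z\in\mathbb R^{T\times P}$ have i.i.d. standard normal entries, with $T,c\to\infty$. The spectral distribution of $(ZZ'-PI)/\sqrt{PT}$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). Its extreme eigenvalues converge to $\pm2$, by the singular value bounds of Davidson and Szarek (2001). Both statements also hold for the GOE, and $E\|W\|^2$ is bounded.

**(F3)** Let a bounded vector $X$ be observed as $\sqrt a\,X$ plus standard normal noise. The derivative in $a$ of the mutual information is half the minimum mean squared error (Guo et al., 2005). For scalar $X$, this error is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Its derivative is minus the expected square of the posterior variance (Guo et al., 2011).

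**(F4)** This is a special case of Feng et al. (2022, Theorem 2.1). Let $W$ be GOE and independent of $\mathbf G$. Let $\psi_j:\mathbb R^2\to\mathbb R$ be Lipschitz, with continuous $\partial_1\psi_j$, and nonconstant in the first argument for almost every $G$. Starting from $\tilde x^0=n^{-1}=0$, set

$$n^j_t=\psi_j(\tilde x^j_t,G_t),\qquad \tilde x^{j+1}=Wn^j-\Big(\frac1T\sum_t\partial_1\psi_j(\tilde x_t^j,G_t)\Big)n^{j-1}.$$

Let $\tau_0=0$ and $\tau_{j+1}^2=E[\psi_j(\tau_j\mathsf Z,G)^2]$, and assume $\tau_1>0$. Then the empirical law of $(\tilde x^j_t,G_t)$ converges to that of $(\tau_j\mathsf Z,G)$ in quadratic Wasserstein distance.

**Lemma 1.** *Equation (3) has a unique solution. It is continuously differentiable and strictly increasing in $\gamma$, and $a^*\ge\gamma\rho-1/\rho$. The $a_j$ increase strictly to $a^*$. Let $r(\gamma)=f(a^*)$, and let $H$ be the entropy of $\operatorname{sign}G$ given $|G|$. Then*

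$$\int_0^\infty\big(\rho^2-r(\gamma)^2\big)\,d\gamma=4H.\tag{6}$$

**Proof.** We have $f\le\rho$, and $f(0)=E[E[u(G)\mid|G|]^2]>0$ because $m\ne0$.

Condition on $|G|$, write $s=u(G)^2$, and let $f_s$ be the conditional version of $f$. The best estimator proportional to the observation has error $s/(1+as)$, so $f_s(a)\ge as^2/(1+as)$. For $a>0$, the posterior variance lies strictly between $0$ and $s$ almost surely. By (F3),

$$0<f_s'(a)<s\big(s-f_s(a)\big)\le\frac{s^2}{1+as}\le\frac{f_s(a)}a.$$

Thus $f$ increases strictly, and $f(a)/a$ decreases strictly from $\infty$ to $0$. This gives uniqueness, monotonicity in $\gamma$, and the convergence of $a_j$. Differentiability follows from $\gamma f'(a^*)<1$. The same comparison without conditioning gives $f(a)\ge a\rho^2/(1+a\rho)$, which yields the lower bound on $a^*$.

Let $i(a)$ be the mutual information between $u(G)$ and $\sqrt a\,u(G)+\mathsf Z$ given $|G|$. Then $i'=(\rho-f)/2$ and $i(\infty)=H$. Set $J(\gamma)=i(\gamma r)+\gamma(\rho-r)^2/4$. On differentiating, the terms containing $r'$ cancel, leaving $J'=(\rho^2-r^2)/4$. Clearly $J(0+)=0$. Finally, $\rho-r\le1/a^*\le1/(\gamma f(0))$, so $J(\infty)=H$. ∎

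## C Proof of Proposition 1 and Portfolio Moments

**Proof of parts i and ii.** With $K$ factors, $b$ is the rescaled $P\times K$ block of $b^*$. Reveal $\mathbf G$ and the omitted rows of $b^*$. Then $R_t$ equals $\sqrt q\,S_tbG_t$ plus independent $N(0,\omega_tI)$ noise, with known $\omega_t\ge\sigma^2$. The posterior of $\operatorname{vec}b$ is Gaussian with precision

$$Q=PI+\sum_t\frac q{\omega_t}(G_tG_t')\otimes(S_t'S_t).$$

Given the signals and the revealed variables, the posterior mean $\bar b$ is centered Gaussian with covariance

$$I/P-Q^{-1}\preceq(Q-PI)/P^2.\tag{7}$$

Since $E\operatorname{tr}(S_t'S_t)=NP$, we get $E\|\bar bm\|^2\le\kappa E[(m'G)^2]/\sigma^2$. The researcher's conditional mean of $R_{T+1}$ is $\bar R=\sqrt q\,S_{T+1}E[\bar b\mid\text{data}]\,m$. By Jensen's inequality,

$$E\|\bar R\|^2\le\gamma_TE[(m'G)^2]/\sigma^2 .$$

Part i follows from $E[w'R_{T+1}]^2\le E\|w\|^2E\|\bar R\|^2$ and $\operatorname{Var}[w'R_{T+1}]\ge\sigma^2E\|w\|^2$. For part ii, the best forecast of $\beta_{T+1}$ is $\bar R/m$, and $E\|\beta_{T+1}\|^2=N$. ∎

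From now on there is one factor, so $\omega_t=\sigma^2+q_0G_t^2$. By the Gaussian fourth-moment formula, given $b^*$ the $F_t$ are i.i.d. with mean and second moment

$$\mu_F=\sqrt\ell\,mb,\qquad \Omega=m_2(\ell+q)bb'+(\sigma^2+m_2\|b^*\|^2)I.\tag{8}$$

**Proof of part iii.** The portfolio return is a constant multiple of $T^{-1}\sum_{t\le T}F_t'F_{T+1}$. This has mean $\ell m^2$ and second moment

$$(1-T^{-1})E[\mu_F'\Omega\mu_F]+T^{-1}E\operatorname{tr}\Omega^2=\ell^2m^2m_2(1+o(1))+O(\ell+\ell^2/T+c).$$

The remainder is $o(\ell^2)$ because $\ell^2=\gamma_Tc$. Hence $SR^2\to m^4/(m^2m_2-m^4)=m^2/v$. ∎

**Lemma 2.** *Let $N\to\infty$ with $\gamma_T$ bounded. Let $\hat\lambda$ be a unit vector computed from the training data, and put $\xi=\sqrt\ell\,b'\hat\lambda$. If $\xi$ converges to a constant $\xi_0$, then $SR^2(\hat\lambda)\to\Phi(\xi_0^2)$. If $\xi^2\le a+o_p(1)$, then $\limsup SR^2(\hat\lambda)\le\Phi(a)$.*

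**Proof.** By (8), the return has mean $mE[\xi]$ and second moment $m_2(1+1/N)E[\xi^2]+\bar V$. In particular, $SR^2\le\Phi(E[\xi^2])$. Both claims follow once $E[\xi^4]$ is bounded.

Given the data and the revealed variables, $\xi$ is normal with mean $\sqrt\ell\,\bar b'\hat\lambda$ and variance at most $\ell/P\le\sqrt{\gamma_T}$. The trace in (7) is at most $Cq\sum_t\|S_t\|_F^2/P^2$. Therefore $\ell^2E\|\bar b\|^4\le C\ell^2\kappa^2=C\gamma_T^2$. ∎

## D Managed Portfolios as a Spiked Matrix

Let $F$ and $Y$ be the $T\times P$ matrices with rows $F_t'$ and $y_t'$, where $y_t=S_t'R_t/\|R_t\|=F_t/\hat V_t^{1/2}$. Let $\Xi_t=S_t'S_t-y_ty_t'$.

**Lemma 3.** *Suppose that $N,T,P\to\infty$ and $\log T=o(N)$. Then*

$$Y=Z+pe',\qquad\|p-\sqrt\ell\,u\|=o_p(\sqrt{\ell T}).$$

*The matrix $Z$ has i.i.d. standard normal entries and is independent of $(b^*,\mathbf G,(R_t,\Xi_t)_{t\le T})$. The vector $p$ depends on $Z$ only through $Ze$. Moreover, $\Xi_t\succeq0$ and $E[\Xi_t\mid b^*,\mathbf G]\preceq NI$.*

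**Proof.** Given $(b^*,\mathbf G)$, the rows of $(S_t,R_t)$ are i.i.d. Gaussian. Regressing signals on returns gives

$$S_t=\frac{\sqrt q\,G_t}{V_t^*}R_tb'+X_tC_t^{1/2},\qquad C_t=I-\frac{qG_t^2}{V_t^*}bb'.$$

The $X_t$ are independent standard Gaussian matrices, independent of $b^*$, $\mathbf G$ and the returns. Multiply $X_t$ on the left by an orthogonal matrix, chosen as a function of $R_t$, whose first row is $R_t'/\|R_t\|$. This preserves these properties. Call the first row of the product $Z_t'$ and the remaining rows $\tilde X_t$, and let $Z$ have rows $Z_t'$.

Then $\Xi_t=C_t^{1/2}\tilde X_t'\tilde X_tC_t^{1/2}$ with $C_t\preceq I$, which proves the claims about $\Xi_t$. Write $C_t^{1/2}=I-\theta_tee'$, where $0\le\theta_t\le Cq\|b\|^2$. We obtain $y_t=Z_t+p_te$ with

$$p_t=\sqrt\ell\,G_t\hat V_t^{1/2}\|b\|/V_t^*-\theta_tZ_t'e .$$

The bound on $p$ follows from (5), $\|Ze\|=O_p(\sqrt T)$ and $q/\sqrt\ell\le N^{-1/2}$. ∎

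**Lemma 4.** *Under Assumption 2, on an enlarged probability space there is a GOE matrix $W$, independent of $\mathbf G$, such that*

$$A:=\frac{YY'-PI}{\sqrt{PT}}=A_\gamma+o_p(1),\qquad A_\gamma:=\frac{\sqrt\gamma}Tuu'+W .$$

*Also, $\hat A=A_\gamma+o_p(1)$ and $\max_t\big|\hat g_t-|G_t|\big|\to0$. Uniformly over nonzero $\alpha\in\mathbb R^T$,*

$$\sqrt\ell\,\frac{b'Y'\alpha}{\|Y'\alpha\|}=\sqrt\gamma\,\frac{u'\alpha}{\sqrt T\,\|\alpha\|}+o_p(1).\tag{9}$$

**Proof.** Expand $YY'$ using Lemma 3. After division by $\sqrt{PT}$, the cross terms are $O_p(\sqrt\kappa)$, and $pp'$ becomes $\sqrt\gamma\,uu'/T+o_p(1)$.

The matrix $(ZZ'-PI)/\sqrt{PT}$ is orthogonally invariant. With random signs, its eigenvectors are Haar distributed and independent of its eigenvalues. Replace its ordered eigenvalues by those of an independent GOE matrix, and call the result $W$. This matrix is GOE. By (F2), both lists of eigenvalues are uniformly close to the semicircle quantiles, so the change is $o_p(1)$.

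It follows that $YY'/P=I+o_p(1)$ and that the diagonal of $A$ is $o_p(1)$. Together with (5), this gives the claims about $\hat A$ and $\hat g$. Finally, $\|Y'\alpha\|=\sqrt P\|\alpha\|(1+o_p(1))$ and $\|Yb-\sqrt\ell\,u\|=o_p(\sqrt{\ell T})$, which give (9). ∎

## E Message Passing and Proof of Theorem 2, ii

**Lemma 5.** *Run (4) with any $\hat A=A_\gamma+o_p(1)$ and any $\hat g\in[0,g_{\max}]^T$ such that $\max_t\big|\hat g_t-|G_t|\big|\to0$. For fixed $j$, both $u'\hat u^j/T$ and $\|\hat u^j\|^2/T$ converge to $f(a_j)$.*

**Proof.** The function $\varphi$ is Lipschitz on $\mathbb R\times[0,g_{\max}]$, because $h$ is bounded and Lipschitz there and $y\operatorname{sech}^2(y+h)$ is bounded. Also, $\partial_x\varphi=u(g)^2-\varphi^2$. Apply (F4) with

$$\psi_j(x,g)=\varphi\big(a_ju(g)+\sqrt\gamma\,x,\ \min\{|g|,g_{\max}\}\big).$$

By induction, $\gamma\tau_j^2=a_j$. Since $\varphi$ is a posterior mean, both $u'n^j/T$ and $\|n^j\|^2/T$ converge to $f(a_j)$. The coefficient of $n^{j-1}$ in (F4) converges to $\sqrt\gamma(\rho-f(a_j))$.

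We claim that $x^j=a_ju+\sqrt\gamma\,\tilde x^j$ and $\hat u^j=n^j$, up to errors of norm $o_p(\sqrt T)$. The first statement implies the second by the Lipschitz property, and it holds for $j=0$. If both hold through step $j$, then, up to such errors,

$$x^{j+1}=\gamma\frac{u'n^j}Tu+\sqrt\gamma\,Wn^j-\gamma\big(\rho-f(a_j)\big)n^{j-1}=a_{j+1}u+\sqrt\gamma\,\tilde x^{j+1}.$$

This proves the claim and the lemma. ∎

**Proof of Theorem 2, ii.** We have $\hat\lambda^j\propto Y'\alpha$ with $\alpha_t=\hat u_t^j\sqrt P/\|y_t\|=\hat u^j_t(1+o_p(1))$, uniformly in $t$. Lemmas 4 and 5 give $\xi\to\sqrt{\gamma f(a_j)}=\sqrt{a_{j+1}}$. Apply Lemmas 2 and 1. ∎

The next lemma adapts the argument of Deshpande et al. (2017) to our side information. Define

$$\mathcal E_T(\gamma)=T^{-2}E\big\|uu'-E[uu'\mid A_\gamma,|\mathbf G|]\big\|_F^2\in[0,1],\qquad\mathcal E(\gamma)=\rho^2-r(\gamma)^2 .$$

The matrix $\sqrt{T/2}\,W$ is standard normal on the space of symmetric matrices. Hence (F3) gives

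$$I(u;A_\gamma\mid|\mathbf G|)=\frac T4\int_0^\gamma\mathcal E_T.\tag{10}$$

**Lemma 6.** *For every bounded interval $\mathcal I\subset(0,\infty)$, $\liminf\int_{\mathcal I}\mathcal E_T\ge\int_{\mathcal I}\mathcal E$.*

**Proof.** Run (4) on $(A_\gamma,|\mathbf G|)$ and estimate $uu'$ by $\hat u^j(\hat u^j)'$. Lemma 5 and bounded convergence give $\limsup\mathcal E_T(\gamma)\le\rho^2-f(a_j)^2$. Letting $j\to\infty$ gives $\limsup\mathcal E_T\le\mathcal E$ pointwise.

At signal strength $\bar\gamma$, guess the sign of $u_t$ by that of $\hat u_t^1$. For any $\epsilon>0$, the average error probability has upper limit at most

$$\Pr(|u(G)|<\epsilon)+\epsilon^{-2}\big(\rho-f(\bar\gamma f(0))\big).$$

This can be made arbitrarily small by choosing $\epsilon$ and then $\bar\gamma$. By Fano's inequality and subadditivity of entropy, the remaining entropy of the signs is then an arbitrarily small multiple of $T$. Their entropy given only $|\mathbf G|$ is $TH$. Thus, for any $\delta>0$ and all large $\bar\gamma$, (10) gives $\liminf\int_0^{\bar\gamma}\mathcal E_T\ge4H-\delta$.

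Subtract the integral over $[0,\bar\gamma]\setminus\mathcal I$. By the reverse Fatou lemma and (6), its upper limit is at most $4H-\int_{\mathcal I}\mathcal E$. Let $\delta\to0$. ∎

## F Proof of Theorem 2, i

We give the researcher extra information. Let $\mathcal G$ be generated by $(S_t,R_t)_{t\le T}$, $|\mathbf G|$ and $q_0$. Write $\hat b=E[b\mid\mathcal G]$ and $\bar u=E[u\mid\mathcal G]$. Let $\Pi$ be the posterior of $u$ given $\mathcal G$, and let $\Pi^\circ$ be its posterior given $(A_\gamma,|\mathbf G|)$. Both are supported on the $2^T$ vectors $\tilde u$ with $|\tilde u_t|=|u_t|$.

**Lemma 7.** *Under Assumption 2,*

$$\max_{\tilde u}\Big|\log\frac{\Pi(\tilde u)}{\Pi^\circ(\tilde u)}\Big|=o_p(T),\qquad \ell\|\hat b\|^2\le\gamma\frac{\|\bar u\|^2}T+o_p(1).$$

**Proof.** *Step 1: the exact posterior.* Let $d_t=qG_t^2/\omega_t\le Cq$ and $D=\operatorname{diag}(d_t)$. The precision $Q=PI+\sum_td_tS_t'S_t$ does not depend on the signs. Define the linear map

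$$\eta(\tilde u)_t=\sqrt\ell\,(V_t\hat V_t)^{1/2}\,\tilde u_t/\omega_t .$$

Given $\mathcal G$ and $u=\tilde u$, the law of $b$ is $N(Q^{-1}Y'\eta(\tilde u),Q^{-1})$. Let $\pi$ be the law of $u$ given $|\mathbf G|$. Integrating out $b$ gives

$$\Pi(\tilde u)\propto\pi(\tilde u)\exp\big(\tfrac12\eta(\tilde u)'YQ^{-1}Y'\eta(\tilde u)\big),\qquad\hat b=Q^{-1}Y'\eta(\bar u).\tag{11}$$

The exponent has order $\ell T$, and we need its dependence on the signs to accuracy $o(T)$.

*Step 2: separating $Y$ from the rest of the panel.* Write $Q=\tilde Q+Y'DY$ with $\tilde Q=PI+\sum_td_t\Xi_t$. Put $B=I-P\tilde Q^{-1}$. Then $0\preceq B\preceq I$ and $B\preceq P^{-1}\sum_td_t\Xi_t$. By Lemma 3, $(B,e)$ is independent of $Z$ and $E[B\mid b^*,\mathbf G]\preceq C\kappa I$. Consequently,

$$\|B\|_F^2\le\operatorname{tr}B=O_p(\kappa P),\qquad e'Be=O_p(\kappa),\qquad\|ZBe\|=O_p(\sqrt T).$$

Expand $Y=Z+pe'$ and apply (F1) to $ZBZ'$. This gives

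$$\|YBY'-\operatorname{tr}(B)I\|=O_p\big(\sqrt{\kappa PT}+T+\sqrt\ell\,T+\kappa\ell T\big)=o_p(\sqrt{PT}).$$

With $k=1-\operatorname{tr}(B)/P\to1$, we conclude that

$$L:=Y\tilde Q^{-1}Y'=kI+c^{-1/2}\big(A+o_p(1)\big).$$

*Step 3: expanding the inverse.* From $Q\tilde Q^{-1}Y'=Y'(I+DL)$ we get

$$Q^{-1}Y'=\tilde Q^{-1}Y'(I+DL)^{-1}.\tag{12}$$

Let $\Lambda=(I+kD)^{-1}$, so that $(I+DL)^{-1}=\Lambda+o_p(1)$. Then

$$\begin{aligned}YQ^{-1}Y'=L(I+DL)^{-1}&=k\Lambda+\Lambda(L-kI)(I+DL)^{-1}\\&=k\Lambda+c^{-1/2}\big(\Lambda A_\gamma\Lambda+o_p(1)\big).\end{aligned}$$

By (5), $\omega_t(1+kd_t)=V_t+o_p(1)$ uniformly in $t$. Hence, uniformly over $\tilde u\in[-1,1]^T$,

$$\|\Lambda\eta(\tilde u)-\sqrt\ell\,\tilde u\|=o_p(\sqrt{\ell T}),\qquad\|\eta(\tilde u)\|=O_p(\sqrt{\ell T}).\tag{13}$$

The diagonal matrix $k\Lambda$ contributes the same amount to (11) for every choice of signs. Since $\ell/\sqrt c\to\sqrt\gamma$, the rest of the exponent is $\frac{\sqrt\gamma}2\tilde u'A_\gamma\tilde u+o_p(T)$, uniformly in $\tilde u$. The GOE density gives $\Pi^\circ(\tilde u)\propto\pi(\tilde u)\exp(\frac{\sqrt\gamma}2\tilde u'A_\gamma\tilde u)$. This proves the first claim.

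For the second, combine (11)–(13) with $\|\tilde Q^{-1}\|\le1/P$ and $\|Y\|=\sqrt P(1+o_p(1))$ to get

$$\|\hat b\|\le\sqrt{\ell/P}\,\big(\|\bar u\|+o_p(\sqrt T)\big).$$

Square this and use $\ell^2T/P\to\gamma$. ∎

**Lemma 8.** *Under Assumption 2, $\limsup E\|\bar u\|^2/T\le r(\gamma)$.*

**Proof.** Let $\tilde A=\sqrt\delta\,uu'/T+\tilde W$, where $\tilde W$ is a new independent GOE matrix. Then

$$I(u;\tilde A\mid\mathcal G)=-E\log\sum_{\tilde u}\Pi(\tilde u)\exp\Big(\frac{\sqrt\delta}2\big(\tilde u'\tilde A\tilde u-u'\tilde Au\big)\Big).$$

The same formula with $\Pi^\circ$ gives $I(u;\tilde A\mid A_\gamma,|\mathbf G|)$. By Lemma 7, the two logarithms differ by $o_p(T)$. Each is at most $\sqrt\delta\,T\|\tilde A\|$ in absolute value, and $E\|\tilde A\|^2$ is bounded. So the two mutual informations differ by $o(T)$.

Independent Gaussian observations of strengths $\gamma$ and $\delta$ are equivalent to one of strength $\gamma+\delta$. By (10), the second mutual information is therefore $\frac T4\int_\gamma^{\gamma+\delta}\mathcal E_T$. By (F3), the first is at most

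$$\frac\delta{4T}E\big\|uu'-E[uu'\mid\mathcal G]\big\|_F^2 .$$

Apply Lemma 6, let $\delta\to0$, and use $E\|u\|^4/T^2\to\rho^2$. We obtain

$$\limsup T^{-2}E\big\|E[uu'\mid\mathcal G]\big\|_F^2\le r(\gamma)^2 .$$

Finally, $E[uu'\mid\mathcal G]\succeq\bar u\bar u'$ implies $\|\bar u\|^2\le\|E[uu'\mid\mathcal G]\|_F$. Conclude by Cauchy–Schwarz. ∎

**Proof of Theorem 2, i.** Write $S=S_{T+1}$ and $\mu=\sqrt q\,S\hat b$. Given $(\mathcal G,S)$, the mean of $R_{T+1}$ is $m\mu$. Since $\operatorname{Cov}(b\mid\mathcal G)\succeq Q^{-1}$, its second moment matrix dominates $m_2\mu\mu'+\Theta I$, where

$$\Theta=\sigma^2+m_2\big(q_0+q\,\lambda_{\min}(SQ^{-1}S')\big).$$

By (7), $\operatorname{tr}Q^{-1}=1-O_p(\kappa)$. By (F1),

$$q\,\|SQ^{-1}S'-\operatorname{tr}(Q^{-1})I\|=O_p\big(\sqrt{\ell/P}+\ell/P\big)=o_p(1).$$

Thus $\Theta\to\bar V$. Also, $\|S\hat b\|^2$ equals $\|\hat b\|^2$ times an independent chi-squared variable with $N$ degrees of freedom. Lemma 7 therefore gives $\|\mu\|^2\le\gamma\|\bar u\|^2/T+o_p(1)$.

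Maximizing the conditional quadratic objective over $w$ shows that every portfolio satisfies

$$U(w)\le E\Big[\frac{m^2\|\mu\|^2}{m_2\|\mu\|^2+\Theta}\Big].$$

The integrand is bounded, and it is increasing and concave in $\|\mu\|^2$. Bounded convergence, Jensen's inequality, Lemma 8 and $\gamma r(\gamma)=a^*$ give

$$\limsup\,\sup_wU(w)\le\frac{m^2a^*}{m_2a^*+\bar V}=\frac{\Phi(a^*)}{1+\Phi(a^*)}.$$

Part ii, with optimal scaling, gives the matching lower bound. Both limits follow from (2) and the identity after it. ∎

## G Proofs of Theorem 3 and Proposition 4

**Proof of Theorem 3, i and ii.** Lemma 4 and (5) give

$$FF'/P=\operatorname{diag}(V_t)+o_p(1).\tag{14}$$

With $\zeta=z/c$, the ridge coefficient is proportional to $Y'\alpha$, where

$$\alpha=(1+\zeta)\operatorname{diag}(\hat V_t^{1/2})(\zeta I+FF'/P)^{-1}\mathbf 1 .$$

Because $\sigma^2\le V_t\le C$, the vector $\alpha$ is within $o_p(\sqrt T)$ of the vector with entries $(1+\zeta)V_t^{1/2}/(\zeta+V_t)$, uniformly in $\zeta\in[0,\infty]$. These entries are bounded away from zero and jointly continuous in $(\zeta,V_t)$ on a compact set. By (9) and the uniform law of large numbers,

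$$\xi=\sqrt\gamma\,\frac{E[G/(\zeta+V)]}{E[V/(\zeta+V)^2]^{1/2}}+o_p(1)$$

uniformly in $\zeta$. Part i follows from Lemma 2.

The numerator equals $E\big[E[u(G)\mid|G|]\,V^{1/2}/(\zeta+V)\big]$. Cauchy–Schwarz gives $\xi^2\le\gamma f(0)+o_p(1)$, uniformly in $\zeta$. Since $\gamma f(0)=a_1<a^*$, part ii follows. ∎

**Proof of Theorem 3, iii.** We have $\hat\lambda\propto F'\alpha$ for a unit vector $\alpha$ in the top $K$ eigenspace of $FF'$, or of its compression to $\mathbf 1^\perp$. By interlacing, $\alpha'FF'\alpha$ is at least the $(K+1)$-th largest eigenvalue of $FF'$.

Let $V_{\max}$ be the essential supremum of $V$. As $K=o(T)$, the $(K+1)$-th largest $V_t$ converges to $V_{\max}$. Weyl's inequality and (14) give

$$\sum_t\alpha_t^2(V_{\max}-V_t)=o_p(1).$$

For any $\epsilon>0$, all but $o_p(1)$ of the squared mass of $\alpha$ thus lies on dates with $V_t>V_{\max}-\epsilon$. Applying (9) to $(\hat V_t^{1/2}\alpha_t)_t$ and using Cauchy–Schwarz,

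$$\xi^2\le C\gamma\Pr(V>V_{\max}-\epsilon)+o_p(1).$$

The probability vanishes as $\epsilon\to0$ because $V$ has no atoms. Apply Lemma 2. ∎

**Proof of Proposition 4.** Here $\ell\to\kappa c$. Before normalization, the ridgeless coefficient is the shortest solution of $Y\lambda=\nu$, where $\nu_t=\hat V_t^{-1/2}$. Write $\lambda=se+\lambda_\perp$ and $Z_\perp=Z(I-ee')$. By Lemma 3, the smallest squared length for a given $s$ is

$$s^2+(\nu-sYe)'(Z_\perp Z_\perp')^{-1}(\nu-sYe).\tag{15}$$

The matrix $Z_\perp Z_\perp'$ is Wishart with $P-1$ degrees of freedom and is independent of $(\nu,Ye)$. For fixed $s$, the second term therefore equals $\|\nu-sYe\|^2$ divided by a chi-squared variable with $P-T$ degrees of freedom.

Since $Ye=Ze+\sqrt\ell\,u$ up to an error of norm $o_p(\sqrt T)$, expression (15) converges to

$$\frac{c(1+\kappa\rho)s^2-2s\sqrt{\kappa c}\,E[G/V]+E[1/V]}{c-1}.$$

Convergence at three values of $s$ implies convergence of the coefficients, and hence of the minimizer and the minimum. Thus

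$$\sqrt\ell\,s\to\chi,\qquad\|\lambda\|^2\to\frac{E[1/V]-\chi E[G/V]}{c-1}.$$

The last limit is positive because $E[G/V]^2\le\rho E[1/V]$. Apply Lemma 2 with $\xi=\sqrt\ell\,\|b\|s/\|\lambda\|$. ∎
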